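# Minimax Rates for the Worst-Case Wasserstein Divergence in Adversarially Robust Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DART framework of Wang et al. (2024) replaces the divergence between two domains by its largest value over all attacks on the target, and evaluates this quantity on samples. We determine how accurately this can be done when the divergence is the 1-Wasserstein distance between features. We consider inputs in $[0,1]^d$ with $d\ge4$, an $\ell_p$ attack of fixed radius at most $1/10$, and a given Lipschitz feature extractor. For $2\le p<\infty$, in the worst case over extractors and domains, accuracy $\epsilon$ takes $\Theta(\epsilon^{-(d+1)/2})$ target examples and $\Theta(\epsilon^{-(d/2+1-1/(2d))})$ source examples. Without an attack, about $\epsilon^{-d}$ examples are needed, so the adversary makes estimation polynomially *easier*. For the $\ell_\infty$ attack used in DART's experiments the gain disappears, and the sample complexity is $\Theta(\epsilon^{-d})$. We find the exponents for every $p$, with no logarithmic gaps. DART's empirical divergence attains these rates, and our lower bound shows that no estimator improves on it by more than a constant factor in the worst case.

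## 1 Introduction

In unsupervised domain adaptation (UDA), a model is trained on labeled source data and deployed on a target domain from which only unlabeled data is available. Many guarantees and algorithms for this task rest on a divergence between the two feature distributions (Ben-David et al., 2010). The Wasserstein distance is a common choice (Shen et al., 2018), but it is expensive to estimate. In dimension $d$, a sample of size $n$ determines it only to within about $n^{-1/d}$.

Wang et al. (2024) extended this approach to adversarial robustness. Their bound, and their algorithm DART, use a *worst-case* divergence, in which the target sample is perturbed so as to look as different from the source as possible. DART accepts several divergences, including the Wasserstein distance, while its analysis treats the $\mathcal H\Delta\mathcal H$-divergence under finite VC and adversarial VC dimensions. Lipschitz discriminators fall outside that analysis. Because the attack is fitted to the sample, one might expect it to aggravate the curse of dimensionality.

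We show that it never does so, that it can help substantially, and that the shape of the perturbation set decides by how much. The results below assume inputs in $[0,1]^d$ with $d\ge4$, an attack radius $\alpha\le1/10$, and at least $\alpha^{-d}$ examples from each domain.

1. **Upper Bound.** For every fixed Lipschitz feature extractor and $1<p<\infty$, the empirical worst-case divergence converges polynomially faster than $n^{-1/d}$. The domains are arbitrary and may overlap. The source sample also benefits, although it is not attacked.
2. **Matching Lower Bound.** For every $p\in[1,\infty]$ and all such sample sizes, we construct an extractor for which no estimator does better, up to a constant depending only on $d$ and $p$. In particular, for $p=\infty$ the rate is exactly $n^{-1/d}$.
3. **Asymmetry Between the Domains.** For $1<p<\infty$ the two samples have different optimal exponents, and the attacked domain needs fewer examples.

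### 1.1 Related Work

**Adversarial Robustness in UDA.** Besides Wang et al. (2024), robust adaptation bounds were given by Deng et al. (2023) and Yang et al. (2025). For supervised robust learning of VC classes, Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained linear and optimal sample complexity. Those results concern learning a classifier rather than estimating a divergence. Optimal transport also describes the adversarial Bayes risk (Pydi and Jog, 2020), where the attack moves two distributions together. Here it moves them apart, which is a convex maximization problem.

**Estimating Wasserstein Distances.** The plug-in rate $n^{-1/d}$ goes back to Dudley (1969). It is minimax up to logarithms (Liang, 2019; Niles-Weed and Rigollet, 2022). Faster rates hold for smooth costs (Manole and Niles-Weed, 2024) and when one measure is simple (Hundrieser et al., 2024). We assume neither. To our knowledge, the best guarantee previously available for the worst-case divergence is the rate $n^{-1/d}$ that follows from Dudley's argument, and no nonparametric lower bound was known.

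**Techniques.** Our geometric lemma adapts the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975), using the parametrization of Minty (1962). Its reduction from Hölder to quadratic smoothness is in the spirit of Hundrieser et al. (2024). The lower bound uses the fact that planted and random parity constraints are locally indistinguishable, an idea from property testing and streaming (Bogdanov et al., 2002; Kapralov et al., 2015).

## 2 Problem Setup and Preliminaries

**UDA setup.** Let $\mathcal X=[0,1]^d$ with $d\ge4$. The source and target marginals $P$ and $Q$ are arbitrary distributions on $\mathcal X$. We observe independent i.i.d. samples of sizes $n_s$ and $n_t$, with empirical measures $\hat P$ and $\hat Q$. Labels play no role. We write $Pf=\int f\,dP$, and $|\cdot|$ for the Euclidean norm. A *feature extractor* is a 1-Lipschitz map $g$ from $\mathbb R^d$ into a Euclidean space of any finite dimension. Put $\rho(z,z')=|g(z)-g(z')|$.

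**Robustness setup.** The perturbation set is $\mathcal B(x)=\{z:\|z-x\|_p\le\alpha\}$, with $p\in[1,\infty]$ and $0<\alpha\le1/10$. Write $f^\alpha(x)=\max_{z\in\mathcal B(x)}f(z)$. If $f$ is 1-Lipschitz, so is $f^\alpha$. Throughout, the constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $d$ and $p$.

**Definition 2.1 (Worst-case Wasserstein divergence).** With $T$ ranging over measurable maps such that $T(x)\in\mathcal B(x)$, let
$$\Omega_g(P,Q)=\sup_T\,W_1\big(g_\#P,\ (g\circ T)_\#Q\big).$$

The plug-in value $\Omega_g(\hat P,\hat Q)$ is DART's worst-case divergence term for the Wasserstein regularizer, with the Lipschitz constraint imposed exactly rather than through a gradient penalty.

Let $\mathcal F_g=\{\varphi\circ g:\varphi\text{ is 1-Lipschitz}\}$. Kantorovich duality and an exchange of suprema give
$$\Omega_g(P,Q)=\max_{f\in\mathcal F_g}\ \big[Qf^\alpha-Pf\big].\tag{1}$$
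Adding a constant to $f$ does not change the objective, and the maximum is attained by the Arzelà–Ascoli theorem.

### 2.1 Standard Estimation Theory

Our point of comparison is the problem without an attack.

**Theorem 2.1 (Dudley, 1969; Niles-Weed and Rigollet, 2022).** If $n_s=n_t=n\ge2$, then
$$c\,(n\log n)^{-1/d}\le\inf_{\hat W}\sup_{P,Q}\mathbb E\,|\hat W-W_1(P,Q)|\le C\,n^{-1/d}.$$

The upper bound extends to $\Omega_g$, because both $f$ and $f^\alpha$ in (1) are Lipschitz. The next section shows that the lower bound does not extend when $1<p<\infty$.

## 3 Estimation Theory for the Worst-Case Divergence

Let $\beta=\min\{p,2\}$ for $p<\infty$, and let $\beta=1$ for $p=\infty$. This is the order of smoothness of the $\ell_p$ ball. Define two effective dimensions and the corresponding rates:
$$d_T=1+\frac{d-1}{\beta},\qquad d_S=1+\Big(1-\frac1d\Big)d_T,$$
$$\epsilon_T=\alpha\,(n_t\alpha^d)^{-1/d_T},\qquad \epsilon_S=\alpha\,(n_s\alpha^d)^{-1/d_S}.$$
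Note that $2<d_T\le d_S\le d$. The two main theorems are proved in Appendices A and B.

**Theorem 3.1 (Upper bound).** Let $d\ge4$, $p\in[1,\infty]$, $0<\alpha\le1/10$ and $n_s,n_t\ge\alpha^{-d}$. For every fixed feature extractor $g$ and all $P,Q$,
$$\mathbb E\,\big|\Omega_g(\hat P,\hat Q)-\Omega_g(P,Q)\big|\le\underbrace{C\epsilon_S}_{\text{Source Error}}+\underbrace{C\epsilon_T}_{\text{Target Error}}.$$
The target error is uniform over extractors and sources:
$$\mathbb E\sup_{g,P}|\Omega_g(P,\hat Q)-\Omega_g(P,Q)|\le C\epsilon_T.$$

**Theorem 3.2 (Lower bound).** Under the same conditions, there is a feature extractor $g$, depending on $d,p,\alpha,n_s,n_t$, with the following property. For every estimator $\hat\Omega$, which may know $g$, there are $P,Q$ such that
$$\Pr\Big[\,|\hat\Omega-\Omega_g(P,Q)|\ge c\,(\epsilon_S+\epsilon_T)\Big]\ge\frac13.$$

For fixed $\alpha$ and small $\epsilon$, the worst-case numbers of examples needed for accuracy $\epsilon$ therefore have the following orders.

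| Attack | Target examples | Source examples |
|---|---|---|
| $p\in\{1,\infty\}$ | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| $1<p<2$ | $\epsilon^{-1-(d-1)/p}$ | $\epsilon^{-2+1/d-(d-1)^2/(pd)}$ |
| $2\le p<\infty$ | $\epsilon^{-(d+1)/2}$ | $\epsilon^{-d/2-1+1/(2d)}$ |

These theorems also say how far the divergence term in a DART-type bound can be tightened. Apply Hoeffding's inequality to the population maximizer in (1). With probability $1-\delta$,
$$\Omega_g(P,Q)\le\Omega_g(\hat P,\hat Q)+C\sqrt{\log(2/\delta)/\min\{n_s,n_t\}}.$$
So the empirical divergence gives a valid upper bound, and Theorem 3.1 controls its slack. Now take the extractor of Theorem 3.2 and any statistic that upper bounds $\Omega_g(P,Q)$ with probability $0.9$ for all domains. On some pair of domains, that statistic overshoots by $c(\epsilon_S+\epsilon_T)$ with probability at least $1/5$.

The source rate requires that $g$ not be fitted to the same source sample. For example, let $P$ be uniform on $[0,1/4]^d$, let $Q$ be the point mass at $(1,\dots,1)$, and let $g(z)$ be the distance from $z$ to the source sample, truncated at $1/2$. The plug-in error is then $Pg\ge c\,n_s^{-1/d}$. For a learned extractor, Theorem 3.1 applies with held-out source data. The target sample may be reused.

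## 4 Where the Exponents Come From

We explain the two rates informally, for a fixed radius.

**Target side.** Near an attack point, the boundary of $\mathcal B(x)$ is flat to within $\epsilon$ over a width $\epsilon^{1/\beta}$. Inputs in a box of thickness $\epsilon$ and width $\epsilon^{1/\beta}$ can therefore share one attack point. About $N=\epsilon^{-d_T}$ attack points serve the whole domain, and about $N$ target examples are needed.

**Source side.** In (1), the discriminator can be replaced by a maximum of $N$ cones centered at these attack points. This loses only $O(\epsilon)$ on the target and can only gain on the source. An optimal discriminator must therefore be within $O(\epsilon)$ of its replacement *on average* over the source.

It need not be close pointwise. The cones can be $R=N^{-1/d}$ apart, so the two functions may differ by $R$ on a set of source mass $\epsilon/R$. Seeing $N$ points of that set takes $NR/\epsilon=\epsilon^{-d_S}$ examples.

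**The hard instance.** We give about $N$ target points two competitive perturbations each. The extractor is arranged so that $\Omega_g$ is an affine function of the optimum of a system of parity constraints on these choices. The constraints can be hidden in either domain. A small sample sees only a forest of constraints, and a forest is always satisfiable.

## 5 Conclusion

We determined the minimax rate for DART's worst-case Wasserstein divergence over Lipschitz feature extractors, for $d\ge4$ and every $\ell_p$ threat model. The empirical divergence is optimal. Smooth perturbation sets lower the effective dimension, whereas the cube does not.

The results are nonparametric: their constants depend on $d$, and they require $\alpha^{-d}$ examples. The extractor in the lower bound depends on the sample sizes. For the identity extractor our upper bound applies, but we do not know the exact rate.

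# Supplementary Material

## A Proof of Theorem 3.1

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$, and let $\mathcal X^+=[-1,2]^d$. Write $H(\mathcal G,\tau)$ for the logarithm of the $\tau$-covering number of a class $\mathcal G$ in the supremum norm. We use three standard facts.

- **(F1)** (Kolmogorov and Tikhomirov, 1959.) The 1-Lipschitz functions bounded by $C$ on a fixed cube in $\mathbb R^d$ have $H\le C\tau^{-d}$.
- **(F2)** (Bronshtein, 1976.) The concave functions on a fixed cube in $\mathbb R^{d-1}$ that are $M$-Lipschitz and bounded by $M$ have $H\le C(M/\tau)^{(d-1)/2}$ for $\tau\le M$.
- **(F3)** (Dudley's entropy bound.) For a class bounded by $C$, a sample of size $n$, and any $\epsilon\ge0$,
$$\mathbb E\sup_{h\in\mathcal G}|\hat Ph-Ph|\le C\epsilon+\frac C{\sqrt n}\int_\epsilon^C\sqrt{1+H(\mathcal G,\tau)}\,d\tau.$$

For $p\in\{1,\infty\}$ we have $\epsilon_S=n_s^{-1/d}$ and $\epsilon_T=n_t^{-1/d}$, so the theorem follows from (1), (F1) and (F3). For the rest of this appendix, $1<p<\infty$ and $\|\cdot\|=\|\cdot\|_p$.

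### A.1 Sharing attack points

Let $a=1/100$ and $U=\{x:\|x\|\le a\}$. For a compact set $A$, let $F_A(x)=\inf_{z\in A}\|z-x\|$.

**Lemma A.1.** Let $0<\delta\le1$. Say that $A'$ *replaces* $A$ if $F_{A'}(x)\le1+C\delta$ for every $x\in U$ with $F_A(x)\le1$. For a suitable $C$:

(a) Every compact set is replaced by a subset of size at most $C\delta^{-(d-1)/\beta}$.

(b) The compact sets can be partitioned into at most $\exp(C\delta^{-(d-1)/\beta})$ classes, such that any two sets in a class replace each other.

*Proof.* If $A$ contains a point of norm at most $1-a$, that point replaces $A$, and all such sets can form one class. Otherwise only points with norm in $[1-a,1+a]$ matter. Fix an $a$-net of the unit sphere. Each of these points lies within $2a$ of a net point, and the net has size $O(1)$. It therefore suffices to treat nonempty sets $A\subseteq\{z:\|z-\nu\|\le2a\}$ for one fixed $\nu$ with $\|\nu\|=1$.

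*The boundary is a graph.* If $\|v-\nu\|\le1/4$ and $t\in[0,1]$, then
$$\|v-t\nu\|\le(1-t)\|v\|+t\|v-\nu\|\le\|v\|-t/2.\tag{2}$$
Thus, inside $7U$, the distance to every $z\in A$ decreases at rate at least $1/2$ in direction $\nu$. Also $|F_A-1|\le3a$ on $U$.

Let $Y$ be the orthogonal projection of $U$ onto $\nu^\perp$. For each $y\in Y$ there is then a unique point $x(y)=y+\psi(y)\nu$ of $7U$ at which $F_A=1$. A point $y+t\nu\in U$ has $F_A\le1$ exactly when $t\ge\psi(y)$. In that case it is at least as close as $x(y)$ to every point of $A$. Choose $z(y)\in A$ with $\|z(y)-x(y)\|=1$.

The function $\psi$ is Lipschitz. Indeed, let $t=\psi(y)-\psi(y')\ge0$. If $t\le1$, then (2) gives
$$1\le\|z(y')-x(y)\|\le1-t/2+\|y-y'\|.$$
If $t>1$, then $\|y-y'\|\ge t-14a$. In both cases $t\le2\|y-y'\|$.

*Smoothness.* For $\|v\|=1$ and $\|h\|\le1$ we have
$$\|v+h\|\le1+\langle\xi,h\rangle+C|h|^\beta,$$
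where $\xi$ is the gradient of the norm at $v$. This follows by expanding each $|v_j+h_j|^p$ to first order and using $t^{1/p}\le1+(t-1)/p$.

Take $v=z(y)-x(y)$ and $h=x(y)-x(y')$. Since $\|v-\nu\|\le9a$, we have $\langle\xi,\nu\rangle\in[1/2,1]$. Let $\zeta(y)$ be the projection of $\xi/\langle\xi,\nu\rangle$ onto $\nu^\perp$, so that $|\zeta(y)|\le C$. The quantity $\langle\xi,h\rangle+C|h|^\beta$ is nonnegative because $\|v+h\|\ge1$, so dividing it by $\langle\xi,\nu\rangle$ can only increase it. This yields
$$0\le\|z(y)-x(y')\|-1\le\psi(y)-\psi(y')+\langle\zeta(y),y-y'\rangle+C_1|y-y'|^\beta.\tag{3}$$
Put $\ell=\delta^{1/\beta}$ and $\Lambda=\delta/\ell^2\ge1$. Then $|h|^\beta\le\delta+\Lambda|h|^2$ for all $h$.

*Part (a).* Let $\Theta(y)=\zeta(y)+(2C_1+1)\Lambda y$. Add (3) to the same inequality with $y$ and $y'$ exchanged:
$$\begin{aligned}\|z(y)-x(y')\|-1&\le\langle\Theta(y)-\Theta(y'),y-y'\rangle-\Lambda|y-y'|^2+2C_1\delta\\&\le\frac{|\Theta(y)-\Theta(y')|^2}{4\Lambda}+2C_1\delta.\end{aligned}$$
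The set $\Theta(Y)$ lies in a ball of radius $C\Lambda$ in $\nu^\perp$. It therefore has a $\Lambda\ell$-net $\{\Theta(y_i)\}$ of size $C\ell^{-(d-1)}$. Since $\Lambda\ell^2=\delta$, the set $\{z(y_i)\}$ replaces $A$.

*Part (b).* On a fixed cube in $\nu^\perp$ containing $Y$, define
$$\tilde\psi(y')=\inf_{y\in Y}\big[\psi(y)+\langle\zeta(y),y-y'\rangle+C_1\Lambda|y-y'|^2\big].$$
By (3), $\psi-C_1\delta\le\tilde\psi\le\psi$ on $Y$. The function $\tilde\psi-C_1\Lambda|\cdot|^2$ is concave, $C\Lambda$-Lipschitz and bounded by $C\Lambda$. By (F2), the sets $A$ fall into $\exp(C\ell^{-(d-1)})$ classes, within each of which the functions $\psi$ differ by at most $C\delta$. By the description of $\{F_A\le1\}$ above, sets in the same class replace each other. ∎

For $0<\delta\le\alpha$, let $N(\delta)=\alpha^{-d}(\alpha/\delta)^{d_T}$.

**Lemma A.2.**

(a) For each $f\in\mathcal L$ there is a set $Z\subseteq\mathcal X^+$ of size at most $CN(\delta)$ such that every $x\in\mathcal X$ has some $z\in Z$ with $f(z)\ge f^\alpha(x)-\delta$ and $\|z-x\|\le\alpha+C\delta$.

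(b) On $\mathcal X$, we have $H(\{f^\alpha:f\in\mathcal L\},\delta)\le CN(\delta)$.

*Proof.* Cover $\mathcal X$ by $O(\alpha^{-d})$ translates of $\alpha U$. By (F1), we can split $\mathcal L$ into $\exp(C\alpha^{-d})$ groups, in each of which $f^\alpha$ is determined on $\mathcal X$ to within $\alpha$. For a given group and translate, the level $t=\delta\lfloor f^\alpha(x)/\delta\rfloor$ has $O(\alpha/\delta)$ possible values.

For each translate and level, apply Lemma A.1, scaled by $\alpha$ and with accuracy $\delta/\alpha$, to $A_t=\{z\in\mathcal X^+:f(z)\ge t\}$. A point $x$ of level $t$ is within distance $\alpha$ of $A_t$. The union of the replacing subsets therefore satisfies (a), and its size is at most
$$C\alpha^{-d}\cdot(\alpha/\delta)\cdot(\alpha/\delta)^{(d-1)/\beta}=CN(\delta).$$

For (b), record the group of $f$ and the class of every $A_t$ for every translate. There are at most $\exp(CN(\delta))$ records. If $f_1,f_2$ have the same record and $x$ has level $t$ for $f_1$, then $f_2\ge t$ at some point within $\alpha+C\delta$ of $x$. Hence $f_2^\alpha(x)\ge f_1^\alpha(x)-C\delta$, and the same holds with the roles exchanged. Rescaling $\delta$ proves (b). ∎

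### A.2 Maxima of cones

Let $\mathcal M_N$ consist of the functions on $\mathcal X$ of the form $\max_{z\in Z}[f(z)-\rho(\cdot,z)]$, where $f\in\mathcal L$, $Z\subseteq\mathcal X^+$ and $1\le|Z|\le N$. Let $\mathcal G_N$ consist of the nonnegative differences of two such functions.

**Lemma A.3.** For every $\lambda\in(0,1]$,
$$\mathbb E\sup_{h\in\mathcal M_N}|Ph-\hat Ph|\le\frac{CN^{1/2-1/d}}{\sqrt{n_s}},\qquad\mathbb E\sup_{h\in\mathcal G_N}\big[Ph-(1+\lambda)\hat Ph\big]\le\frac{CN^{1-1/d}}{\lambda n_s}.$$

*Proof.* Put $\tau_*=N^{-1/d}$. We first show that both classes satisfy
$$H(\tau)\le C\tau^{-d}\quad(\tau\ge\tau_*),\qquad H(\tau)\le CN\log(e\tau_*/\tau)\quad(\tau\le\tau_*).\tag{4}$$
It suffices to consider $\mathcal M_N$. The first bound is (F1). For the second, round the points of $Z$ to a grid of mesh $\tau$. The grid has at most $N(C\tau_*/\tau)^d$ points, and hence at most $(C'\tau_*/\tau)^{dN}$ multisets of size $N$. Specify $f$ on $\mathcal X^+$ to within $\tau_*$, which takes $e^{CN}$ choices by (F1). Each of the $N$ heights can then be specified to within $\tau$ in $C\tau_*/\tau$ ways. These data determine the function to within $C\tau$, which proves (4).

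The first claim of the lemma follows from (4) and (F3).

For the second, let $h$ take values in $[0,b]$ and let $\mu=\lambda/(1+\lambda)$. We have $Pe^{-\theta h}\le\exp(-\theta Ph+\theta^2bPh/2)$ for $\theta\ge0$. Taking $\theta=2\mu/b$ gives
$$\mathbb E\exp\big(\theta n_s[(1-\mu)Ph-\hat Ph]\big)\le1.$$
Consequently, any finite family $\mathcal E$ of such functions satisfies
$$\mathbb E\max_{h\in\mathcal E}\big[Ph-(1+\lambda)\hat Ph\big]\le\frac{2b\log|\mathcal E|}{\lambda n_s}.\tag{5}$$

Let $\tau_j=2^{-j}\tau_0$, where the constant $\tau_0$ bounds all functions in $\mathcal G_N$. For $h\in\mathcal G_N$, let $\pi_jh$ be its approximation in a minimal $\tau_j$-cover, and set $h_j=(\pi_jh-3\tau_j)_+$. Then
$$(h-4\tau_j)_+\le h_j\le(h-2\tau_j)_+.$$
It follows that $h_0=0$, that $0\le h_{j+1}-h_j\le3\tau_j$, and that $h_j\to h$ uniformly. The $j$th increment ranges over at most $e^{2H(\tau_{j+1})}$ functions. Summing (5) over the increments gives the bound
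$$\frac C{\lambda n_s}\sum_j\tau_jH(\tau_{j+1})\le\frac{C\tau_*^{1-d}}{\lambda n_s},$$
where the last step uses (4). ∎

### A.3 Completing the proof

*Target error.* Apply (F3) with $\epsilon=\epsilon_T$, using Lemma A.2(b) below scale $\alpha$ and (F1) above it. Since $d_T>2$ and $N(\epsilon_T)=n_t$,
$$\mathbb E\sup_{f\in\mathcal L}|(\hat Q-Q)f^\alpha|\le C\epsilon_T+C\epsilon_T\sqrt{N(\epsilon_T)/n_t}+C\alpha(n_t\alpha^d)^{-1/2}\le C\epsilon_T.\tag{6}$$
By (1), this proves the uniform statement of the theorem.

*Underestimation.* Inserting the population maximizer into the empirical version of (1) gives
$$\mathbb E\big(\Omega_g(P,Q)-\Omega_g(\hat P,\hat Q)\big)_+\le C(n_s^{-1/2}+n_t^{-1/2})\le C(\epsilon_S+\epsilon_T).$$

*Overestimation.* Let $\hat f\in\mathcal F_g\cap\mathcal L$ be an empirical maximizer, and let $\delta_k=\alpha2^{-k}$. Let $Z_k$ be the union of the sets that Lemma A.2(a) gives for $\hat f$ at accuracies $\delta_0,\dots,\delta_k$. Its size is at most $N_k=\lceil C\alpha^{-d}2^{kd_T}\rceil$. Define
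$$f_k=\max_{z\in Z_k}\big[\hat f(z)-\rho(\cdot,z)\big]\in\mathcal F_g.$$
Then $f_0\le f_1\le\dots\le\hat f$, and $f_k^\alpha\ge\hat f^\alpha-C\delta_k$ on $\mathcal X$. Since $f_k$ cannot have a larger empirical objective than $\hat f$,
$$\hat P(\hat f-f_k)\le\hat Q(\hat f^\alpha-f_k^\alpha)\le C\delta_k.\tag{7}$$

Let $K\ge0$ be the largest integer with $2^{Kd_S}\le n_s\alpha^d$, so that $\delta_K\le2\epsilon_S$. Using $f_K$ in the population problem gives
$$\Omega_g(\hat P,\hat Q)-\Omega_g(P,Q)\le C\delta_K+(\hat Q-Q)\hat f^\alpha+(P-\hat P)f_0+\sum_{k=1}^K(P-\hat P)(f_k-f_{k-1}).$$
The second term is controlled by (6). By Lemma A.3, the third has expected absolute value at most $C\alpha(n_s\alpha^d)^{-1/2}\le C\epsilon_S$.

For the sum, put $\lambda_k=(2^{kd_S}/(n_s\alpha^d))^{1/2}\le1$. By (7), the $k$th summand is at most
$$C\lambda_k\delta_k+\sup_{h\in\mathcal G_{N_k}}\big[Ph-(1+\lambda_k)\hat Ph\big].$$
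This bound is nonnegative, since $0\in\mathcal G_{N_k}$. The definition of $d_S$ gives $N_k^{1-1/d}/n_s\le C\lambda_k^2\delta_k$, so by Lemma A.3 its expectation is at most $C\lambda_k\delta_k$. Because $d_S>2$, these quantities grow geometrically in $k$. Their sum is at most $C\lambda_K\delta_K\le C\epsilon_S$. ∎

## B Proof of Theorem 3.2

### B.1 The construction

**Lemma B.1.** There are a Euclidean unit vector $\nu$ with nonnegative coordinates, a point $z_*$ maximizing $\langle\cdot,\nu\rangle$ on the unit $\ell_p$ ball, and constants $a_1\in(0,1]$ and $a_2>0$, such that for all sufficiently small $\tau>0$ and all $y\perp\nu$:

(i) If $|y|\le a_1\tau^{1/\beta}$, then $z_*-\tau\nu+y$ is in the ball.

(ii) If $z_*-t\nu+y$ is in the ball and $t\le2\tau$, then $|y|\le a_2\tau^{1/\beta}$.

*Proof.* For $p\le2$, take $\nu=z_*=e_1$. Membership of $z_*-t\nu+y$ means $\|y\|_p^p\le1-(1-t)^p$, and the right side lies in $[t,pt]$.

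For $p>2$, take $\nu$ and $z_*$ proportional to $(1,\dots,1)$. Then $z_*$ is the unique maximizer, so only points near $z_*$ are involved. If $p<\infty$, Taylor expansion gives
$$\|z_*-t\nu+y\|_p^p=1-c't+\Theta(t^2+|y|^2)$$
with $c'>0$, which implies both claims. If $p=\infty$, membership means $\max_jy_j\le t/\sqrt d$. Here $\max_jy_j\asymp|y|$ because $\sum_jy_j=0$. ∎

Fix $\tau$ below a sufficiently small constant. Its value is chosen in Section B.3. Set
$$\epsilon=\alpha\tau,\qquad w=\alpha\tau^{1/\beta},\qquad R=(\epsilon w^{d-1})^{1/d}.$$
Then $\epsilon\le R\le w\le\sqrt\epsilon$.

**Cells.** Let $o=(1/2,\dots,1/2)$ and $L=\lfloor1/(200\epsilon)\rfloor$. Choose $129m$ points $y_i\in\nu^\perp$ of norm at most $1/100$ that are pairwise at least $(a_2+3)w$ apart, with $m\asymp w^{-(d-1)}$.

For $1\le k\le L$, the *cell* $(k,i)$ has level $k$, base point $\pi=o+4\epsilon k\nu+y_i$, and center $x=\pi+\epsilon\nu-\alpha z_*$. The highest point of $\mathcal B(x)$ in direction $\nu$ is $\pi+\epsilon\nu$, which is within $1/20$ of $o$. Hence $\mathcal B(x)\subseteq[1/4,3/4]^d$. By Lemma B.1(i), $\mathcal B(x)$ contains $\pi+y$ whenever $y\perp\nu$ and $|y|\le a_1w$.

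**A graph.** Let $\gamma=\lfloor\log_{64}(m/2)\rfloor$. Take an edge-maximal simple graph on $m$ vertices with degrees at most $64$ and no cycle shorter than $\gamma$. By maximality, any two vertices of degree below $64$ are within distance $\gamma-2$, so there are at most $64^\gamma\le m/2$ of them. The graph thus has between $16m$ and $32m$ edges. Place one copy in each level, and call the union $(V,E)$. Then $|V|=Lm$ and
$$16|V|\le|E|\asymp R^{-d}=\alpha^{-d}\tau^{-d_T}.$$

A *test* is an edge $\{v,v'\}$ with signs $s,s'\in\{\pm1\}$ attached to its endpoints, so each edge has four tests. Give each vertex and each test its own cell in the corresponding level.

**Sites.** Put $r=a_1R/2$ and $J=\lceil R/\epsilon\rceil$. The ball of radius $a_1w$ in $\nu^\perp$ contains at least
$$(a_1w/r)^{d-1}=2^{d-1}R/\epsilon\ge2J$$
points that are pairwise at least $r$ apart. Form $J$ disjoint pairs of them. A cell in level $k$ uses pair number $k\bmod J$ as offsets from its base point. A vertex cell $v$ uses both offsets, giving two *sites* $(v,+1)$ and $(v,-1)$. A test cell uses only the first, giving one site.

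Any two sites are at least $r$ apart. This is clear if their indices $i$ or their offsets differ. Otherwise their levels differ by at least $J$.

**The extractor.** Take orthonormal vectors $e_{v,s}$ for $v\in V$, $s=\pm1$, and $e_k$ for $k\le L$. Assign to each site $q$ of level $k$ a vector of norm $\sqrt2R$:
$$b_q=\begin{cases}R\,(e_k+e_{v,s})&\text{for the vertex site }(v,s),\\[2pt]R\,\big(e_k+(e_{v,s}+e_{v',s'})/\sqrt2\big)&\text{for the site of the test }(v,s;v',s').\end{cases}$$
Let $\chi(t)=\min\{1,(2-8t)_+\}$ and $r_0=a_1\epsilon/16\le r/8$. Define
$$u(z)=\langle z,\nu\rangle+2\epsilon\sum_q\Big(1-\frac{|z-q|}{r_0}\Big)_+,\qquad b(z)=\sum_q\chi\Big(\frac{|z-q|}r\Big)b_q,$$
$$g(z)=\big(u(z),\ b(z),\ \sqrt d\,(1-4|z|)_+\big).$$
The terms of each sum have disjoint supports and are $O(1)$-Lipschitz, so $g$ is $O(1)$-Lipschitz. Dividing $g$ by a constant makes it a feature extractor and only rescales $\Omega_g$. We suppress this normalization.

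All sites of level $k$ share one value of $u$, which we call $t_k$. We record three properties.

*(P1) Distance to the origin.* Let $\phi(t)=\sqrt{t^2+2R^2+d}$. For $z$ in the perturbation set of a cell center, $u(z)\in[1/4,\sqrt d]$ and $\rho(z,0)\le\phi(u(z))$, with equality at sites. On that interval $c_0\le\phi'\le1/\sqrt2$, where $c_0=1/(4\sqrt{3d})$.

*(P2) Distance between levels.* Sites $q,q'$ in levels $k\ne k'$ satisfy
$$\rho(q,q')=\sqrt{(t_k-t_{k'})^2+4R^2}\ge\frac{|t_k-t_{k'}|}{\sqrt2}+\sqrt2R\ge|\phi(t_k)-\phi(t_{k'})|+\sqrt2R.$$

*(P3) Leaving a site lowers $u$.* Let $x$ be the center of a cell of level $k$, let $z\in\mathcal B(x)$, and put $\Delta=t_k-u(z)$. Then $\Delta\ge0$, and some site $q$ of this cell has $\rho(z,q)\le4R\Delta/\epsilon$.

To verify (P3), note that $u\le t_{k'}$ within distance $r_0$ of a site of level $k'$, since $2\epsilon/r_0\ge1$. If $z$ is within $r_0$ of a site $q$ of its own cell, then $b(z)=b_q$ and $\rho(z,q)=\Delta$.

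Suppose it is not. The point $z$ cannot be within $r_0$ of a site in a higher level, because levels are $4\epsilon$ apart. By Lemma B.1(ii) and the spacing of the $y_i$, it cannot be within $r_0$ of a site of another cell in the same level. So $z$ is near a site of a lower level or near no site at all, and in both cases $\Delta\ge\epsilon$. Any site $q$ of the cell then has $\rho(z,q)\le\Delta+2\sqrt2R\le4R\Delta/\epsilon$.

**The domains.** Put $\eta=c_0\epsilon/(2000R)$. Given $\omega\in\{\pm1\}^E$, call a test on the edge $e$ *consistent* if $ss'=\omega_e$. We use two families of domains indexed by $\omega$.

- **Family S.** $Q$ is uniform on the centers of the vertex cells. $P$ puts mass $1-\eta$ at the origin and spreads mass $\eta$ uniformly over the sites of the consistent tests.
- **Family T.** $Q$ is uniform on the centers of the vertex cells and of the inconsistent test cells. $P$ puts mass $1-\eta$ at the origin and spreads mass $\eta$ uniformly over all test sites.

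In Family S only $P$ depends on $\omega$, and in Family T only $Q$ does.

### B.2 The value of the worst-case divergence

Let $\mathrm{val}(\omega)$ be the largest fraction of edges $e=\{v,v'\}$ with $\sigma_v\sigma_{v'}=\omega_e$, over all $\sigma\in\{\pm1\}^V$.

**Lemma B.2.** In either family,
$$\Omega_g(P,Q)=\Omega_0+\kappa\,\eta R\cdot\mathrm{val}(\omega),$$
where $\Omega_0$ and $\kappa\ge1/20$ do not depend on $\omega$.

*Proof.* Call a cell *active* if its center is in the support of $Q$. Each $\sigma$ defines an attack $T_\sigma$. It sends the center of the vertex cell $v$ to the site $(v,\sigma_v)$, and the center of each active test cell to that cell's site. Call these sites *occupied*. For a test site $q$, let $\mathrm{cost}_\sigma(q)$ be its $\rho$-distance to the nearest occupied site in the same level.

*The costs.* Say that $\sigma$ *meets* the test $(v,s;v',s')$ if $\sigma_v=s$ or $\sigma_{v'}=s'$. Let $a_0=\sqrt{2-\sqrt2}<0.77$. From the definition of $b_q$:

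- In Family S, a test costs $a_0R$ if it is met, and $\sqrt2R$ otherwise.
- In Family T, an inconsistent test costs $0$. A consistent test costs $a_0R$ if it is met. Otherwise it costs $R$, attained at the inconsistent test obtained by flipping one of its signs.

In every case, the cost is attained in the cell of an endpoint of the test's edge or of a test on that edge.

Of the two consistent tests on $e=\{v,v'\}$, exactly one is unmet if $\sigma_v\sigma_{v'}=\omega_e$, and neither is unmet otherwise. Let $\overline{\mathrm{cost}}_\sigma$ be the average cost of the test sites in the support of $P$. It follows that $\max_\sigma\overline{\mathrm{cost}}_\sigma$ equals a constant plus $\kappa R\cdot\mathrm{val}(\omega)$. Here $\kappa=(\sqrt2-a_0)/2$ in Family S and $\kappa=(1-a_0)/4$ in Family T.

Let $\bar\phi$ be the average of $\phi(t_k)$ over the levels. Both $Q$ and the test part of $P$ are uniform over levels. It remains to show that
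$$\Omega_g(P,Q)=(1-\eta)\bar\phi+\eta\max_\sigma\overline{\mathrm{cost}}_\sigma.\tag{8}$$

*Lower bound in (8).* Fix $\sigma$ and let
$$f=\max_{q\text{ occupied}}\big[\phi(u(q))-\rho(\cdot,q)\big]\in\mathcal F_g.$$
Then $Qf^\alpha\ge\bar\phi$, and $f(0)=0$ by (P1). At a test site $q$ of level $k$, (P2) gives $f(q)=\phi(t_k)-\mathrm{cost}_\sigma(q)$, because every cost is at most $\sqrt2R$. Substituting into (1) gives the lower bound.

*Upper bound in (8).* Let $T$ be any attack. Round each attacked point to the site of its cell given by (P3). This produces an attack $T_\sigma$.

Consider the following transport plan. Each test site receives its source mass from a cell that attains its cost and belongs to its edge, as above. All remaining target mass goes to the origin. There are $n_a\le3|E|$ active cells, each of mass $1/n_a$. Each serves the tests of at most $64$ edges, and so sends at most $64\eta/|E|\le192\eta/n_a$ to test sites. Since $192\eta\le1/10$, the plan is feasible. Under $T_\sigma$ its cost is $(1-\eta)\bar\phi+\eta\,\overline{\mathrm{cost}}_\sigma$.

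Now use the same plan under $T$. By (P1) and (P3), the contribution of a cell whose attacked point has drop $\Delta$ changes by at most
$$\frac{192\eta}{n_a}\cdot\frac{4R\Delta}\epsilon-\frac{0.9\,c_0\Delta}{n_a}=\frac{(0.384-0.9)\,c_0\Delta}{n_a}\le0.$$
This proves (8). ∎

### B.3 Indistinguishability

Consider two priors on $\omega$. Under the *planted* prior, $\sigma$ is uniform and $\omega_{\{v,v'\}}=\sigma_v\sigma_{v'}$, so $\mathrm{val}(\omega)=1$. Under the *null* prior, $\omega$ is uniform. Hoeffding's inequality and a union bound give
$$\Pr[\mathrm{val}(\omega)>3/4]\le2^{|V|}e^{-|E|/8}\le(2/e^2)^{|V|}\le1/10.$$
Outside this event, Lemma B.2 shows that the divergence under the null prior is smaller than its planted value by at least $G=\eta R/80\asymp\epsilon$.

An observation from the domain that depends on $\omega$ is generated as follows. With a probability that does not depend on $\omega$, it selects a uniformly random edge $e$ and outputs a point whose law depends only on $e$ and $\omega_e$. Otherwise it outputs a point independent of $\omega$. If the selected edges form a forest, their signs are independent and uniform under both priors. The total variation distance between the two laws of the data is therefore at most the probability that the selected edges contain a cycle.

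Any $j$ given edges are all selected with probability at most $\theta^j$, where
$$\theta=\frac{n_s\eta}{|E|}\asymp n_s\alpha^d\tau^{d_S}\quad\text{(Family S)},\qquad\theta=\frac{n_t}{|E|}\asymp n_t\alpha^d\tau^{d_T}\quad\text{(Family T)}.$$
Use Family S if $\epsilon_S\ge\epsilon_T$, and Family T otherwise. Set $\tau=c_1\max\{\epsilon_S,\epsilon_T\}/\alpha\le c_1$. For a small enough constant $c_1$, the construction is valid, $m$ exceeds any prescribed constant, and $\theta\le64^{-4}$.

The graph has at most $|V|\,64^j$ cycles of length $j$, and none of length below $\gamma$. Moreover $L\le1/\epsilon\le w^{-2}\le Cm$, so $|V|\le Cm^2$. The probability of selecting a cycle is thus at most
$$|V|\sum_{j\ge\gamma}(64\theta)^j\le Cm^2\,64^{-3\gamma}\le\frac Cm\le\frac1{10}.$$

Given an estimator, declare the prior planted when $\hat\Omega$ exceeds the planted value minus $G/2$. The two error probabilities of this rule sum to at least $9/10$. Apart from the exceptional null event, an error implies $|\hat\Omega-\Omega_g(P,Q)|\ge G/2$. Hence this inequality holds with probability at least $2/5$ under one of the two priors, and therefore for some fixed $\omega$. Since $G\asymp\epsilon\asymp\epsilon_S+\epsilon_T$, the theorem follows. ∎
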